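\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\rl}{\underline{r}}
\newcommand{\ru}{\overline{r}}
\newcommand{\vol}{\operatorname{vol}}

\title{\LARGE\bf On the Linear Convergence of Iterative Constraint Sampling with a Reference Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative constraint sampling solves the strictly convex semi-infinite quadratic programs of parametrized model predictive control by adding one violated constraint per step and removing the inactive ones. Muehlebach and D'Andrea bounded the number of steps needed for a tolerance $\epsilon$ by $O(\epsilon^{-2})$. We show that $O(\log(1/\epsilon))$ steps suffice if violations are measured relative to the slack of a reference trajectory, which is updated by an explicit rule. The result covers every feasible problem with two-sided bounds and exponential-polynomial basis functions, on a compact time interval or, for decaying basis functions, on $[0,\infty)$. Neither strict feasibility nor nondegeneracy is required. The constant depends on the problem, and our estimate of it is doubly exponential in the number of variables. If removal is delayed until the reference is updated, the subproblems still have bounded size. For strictly feasible problems whose basis functions have real exponents, the factor in front of the logarithm is then polynomial in the problem dimensions.
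\end{abstract}

\section{Outline}
This article improves the iteration bound of \cite[Prop.~4.1]{MD} from $O(\epsilon^{-2})$ to $O(\log(1/\epsilon))$ by specifying which violated constraint is added. Sec.~\ref{Sec:Not} introduces the problem and the assumptions. Sec.~\ref{Sec:Choice} compares three ways of choosing the constraint and reviews the known rates. The algorithm and the main result, Thm.~\ref{Thm:Main}, are given in Sec.~\ref{Sec:Alg}. The proof rests on two facts. Each update of the reference trajectory doubles a certain volume (Sec.~\ref{Sec:Updates}), and the number of steps between two updates is bounded independently of $\epsilon$ (Sec.~\ref{Sec:Between}). Two auxiliary results are collected in Sec.~\ref{Sec:Add}.

\section{Notation}\label{Sec:Not}
We consider the problem studied in \cite[Sec.~4]{MD},
\begin{align}
J^*:=&\min~J(z):=z\T H z \label{eq:prob}\\
&\text{s.t.}~A_\text{eq}z=b_\text{eq},\nonumber\\
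&\quad~~ l_\text{b}\leq (I_{n_c}\otimes\tau(t))\T C_\text{z} z\leq l_\text{u},\quad\forall t\in I_c. \label{eq:ineq}
\end{align}
The vector $\tau(t)\in\mathbb{R}^s$ contains the basis functions, $z$ contains the coefficients of the state and input trajectories, $I_c\subset[0,\infty)$, and $l_\text{b},l_\text{u}\in\mathbb{R}^{n_c}$. The affine space defined by the equality constraint is denoted by $\mathcal{A}$, and its dimension by $d$. We write $|\cdot|$ for the Euclidean and the spectral norm, $\langle z,z'\rangle:=z\T Hz'$, and $|z|_H^2:=J(z)$.

Condition \eqref{eq:ineq} is a family of scalar constraints $p_i(z)\geq 0$. The index $i$ ranges over $\mathcal{I}:=I_c\times\{1,\dots,n_c\}\times\{+,-\}$, and the slacks are the affine functions
\[
p_{(t,j,+)}(z):=l_{\text{u},j}-(e_j\otimes\tau(t))\T C_\text{z}z,\qquad
p_{(t,j,-)}(z):=(e_j\otimes\tau(t))\T C_\text{z}z-l_{\text{b},j},
\]
where $e_j$ is the $j$th unit vector. We regard $p(z)$ as a function on $\mathcal{I}$. The constraint violation of $z$ is
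\[
\phi(z):=\max\{0,-\inf_{i\in\mathcal{I}}p_i(z)\}.
\]
The following assumptions will be used.
\begin{itemize}
\item[B1)] The matrix $H$ is symmetric with smallest eigenvalue $\sigma>0$, the bounds satisfy $l_\text{b}<0<l_\text{u}$, the constant $c_\tau:=\sup_{t\in I_c}|\tau(t)|^2$ is finite, and \eqref{eq:prob} is feasible.
\item[B2)] There is a matrix $M$ with $\dot\tau=M\tau$. Either $I_c=[0,T]$ with $T>0$, or $I_c=[0,\infty)$ and $\tau(t)\to0$ as $t\to\infty$.
\item[B3)] There are $z^\circ\in\mathcal{A}$ and $\beta>0$ such that $p_i(z^\circ)\geq\beta$ for all $i\in\mathcal{I}$.
\end{itemize}
Assumption B1 is in force throughout, whereas B2 and B3 are invoked explicitly. The feasible control problems treated in \cite[Sec.~4]{MD} satisfy B1 and B2. They need not satisfy B3, since the initial state may lie on the boundary of the constraint set.

The minimizer of \eqref{eq:prob} is denoted by $z^*$. We exclude the trivial case in which the minimizer of $J$ on $\mathcal{A}$ is feasible. Hence $d\geq1$, $J^*>0$, and $c_\tau|C_\text{z}|>0$. We set
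\[
\bar l:=\max_j\max\{l_{\text{u},j},-l_{\text{b},j}\},\qquad
\chi:=\max_j\frac{l_{\text{u},j}-l_{\text{b},j}}{\min\{l_{\text{u},j},-l_{\text{b},j}\}}\geq 2 .
\]
Under B2, $\omega$ denotes the largest imaginary part of an eigenvalue of $M$. Moreover, $T_\text{c}\in I_c$ denotes a positive time such that no point of
\[
\mathcal{Z}:=\{z\in\mathcal{A}\;|\;J(z)\leq J^*\}
\]
violates a constraint at a time $t>T_\text{c}$. For $I_c=[0,T]$ we take $T_\text{c}=T$. For $I_c=[0,\infty)$ such a time exists because $\mathcal{Z}$ is bounded, $\tau(t)\to0$, and $l_\text{b}<0<l_\text{u}$.

For a finite set $W\subset\mathcal{I}$, let $z(W)$ be the minimizer of $J$ over all $z\in\mathcal{A}$ that satisfy the constraints in $W$. A \emph{reduction} of $W$ is a set $S\subset W$ of constraints that are active at $z(W)$, such that $z(S)=z(W)$. The set of all active constraints in $W$ is a reduction. By Carath\'eodory's theorem there is also one with at most $d$ elements. If $z\in\mathcal{A}$ satisfies the constraints in $W$, then $\langle z(W),z-z(W)\rangle\geq0$, and therefore
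\begin{equation}
|z-z(W)|_H^2\leq J(z)-J(z(W)). \label{eq:proj}
\end{equation}

\section{Choice of the violated constraint}\label{Sec:Choice}
Iterative constraint sampling, also known as the exchange method, computes $z(W)$, replaces $W$ by a reduction, and adds a violated constraint. We distinguish three ways of choosing that constraint:
\begin{itemize}
\item[1)] any violation of size at least $\epsilon$,
\item[2)] the largest violation,
\item[3)] the largest violation relative to the slack of a reference trajectory.
\end{itemize}

\subsection{Arbitrary violation}
This is the setting of the $O(\epsilon^{-2})$ bound in \cite{MD}. No logarithmic bound holds in this generality. To see this, minimize $z_1^2+z_2^2$ subject to $z_2=2$ and $|e^{-t}(z_2-z_1)|\leq1$ for all $t\geq0$, starting from $W=\emptyset$. Adding a constraint that is violated by exactly $\epsilon$ divides $2-z_1$ by $1+\epsilon$. At least $\ln 2/\ln(1+\epsilon)-1$ steps are then needed.

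\subsection{Largest violation}
Oustry and Cerulli \cite[Thm.~5, Thm.~6]{OC} prove the rate $O(1/k)$ for the cost and for the smallest violation among the first $k$ iterates. They assume strict feasibility, and they allow inexact maximization and the removal of inactive constraints. The resulting bound of $O(1/\epsilon)$ steps is the best that we know of for this iteration without nondegeneracy assumptions. See \cite{ET} for a related rate and for the duality with conditional gradient methods.

Linear rates have been obtained for the dual problems over measures. Flinth, de Gournay, and Weiss \cite{FGW} add all violated local maximizers and remove none. Pieper and Walter \cite{PW} and Bredies et al.\ \cite{BCFW} add one point per step and allow removal. In our terms, these results require a unique multiplier, finitely many contact points that all carry positive weight, and quadratic growth of the slack at each of them. Topkis \cite{Topkis} obtains linear rates for finitely many smooth constraints by adding one cut for each of them in every step.

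\subsection{Largest relative violation}
Let $y$ satisfy \eqref{eq:ineq} strictly. A constraint that minimizes $p_i(z)/p_i(y)$ is one that is met first on the segment from $y$ to $z$. With $y$ fixed, this is the supporting hyperplane rule of Veinott \cite{Veinott}. Moving the inner point towards the iterates is the idea behind the in-out method of Ben-Ameur and Neto \cite{BN} and the projective cutting planes of Porumbel \cite{Porumbel}. The algorithm below uses both ideas. Our contribution is a test that decides when and how far $y$ moves, together with the proof that it yields a linear rate even when all inactive constraints are removed at every step. We are not aware of an earlier result of this kind.

Other algorithms are well known to achieve a logarithmic dependence on $\epsilon$. Examples are the ellipsoid method \cite{GLS} and Clarkson's reweighting algorithm \cite{Clarkson} applied to a fine time grid. The result below concerns the exchange iteration itself, with one extra vector as its only additional memory.

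\section{An active-set approach with a reference trajectory}\label{Sec:Alg}
The reference $y$ starts at zero, where \eqref{eq:ineq} holds strictly. It is not required to satisfy the equality constraint. It remains a convex combination of zero and earlier iterates, and the weight of zero is denoted by $\eta$. This weight does not influence the iterates. We consider two ways of removing constraints in Alg.~\ref{Alg:ref}.
\begin{itemize}
\item[V1)] \emph{Immediate removal:} at every step, $S^k$ is an arbitrary reduction of $W^k$.
\item[V2)] \emph{Delayed removal:} if step $k$ contains an update, $S^k$ is a reduction of $W^k$ with at most $d$ elements. Otherwise $S^k=W^k$.
\end{itemize}
Variant V1 is \cite[Alg.~1]{MD} with a particular choice of the violation instant. Each instant is stored together with its row and its bound, as in the active-set subproblems of \cite[Sec.~4.1]{MD}. Imposing all rows at each stored instant is discussed in Sec.~\ref{Sec:Impl}.

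\begin{algorithm}[ht]
\caption{Iterative constraint sampling with a reference trajectory}\label{Alg:ref}
\renewcommand{\algorithmicrequire}{\textbf{Initialize:}}
\begin{algorithmic}[1]
\Require finite set $W^0\subset\mathcal{I}$; $y=0$; $\eta=1$; tolerance $\epsilon\geq0$
\For{$k=0,1,2,\dots$}
\State $z^k=z(W^k)$
\State \textbf{if} $\phi(z^k)\leq\epsilon$ \textbf{then} return $z^k$
\State $\rl=\inf_i p_i(z^k)/p_i(y)$, \quad $\ru=\sup_i p_i(z^k)/p_i(y)$ \label{line:first}
\State choose $i_k\in\mathcal{I}$ with $p_{i_k}(z^k)/p_{i_k}(y)\leq\rl/2$ \label{line:choose}
\If{$\ru\geq6(d+1)|\rl|$} \Comment{update}
\State $y\gets(\ru\,y+3z^k)/(\ru+3)$, \quad $\eta\gets\ru\,\eta/(\ru+3)$
\EndIf \label{line:last}
\State choose $S^k\subset W^k$ according to V1 or V2
\State $W^{k+1}=S^k\cup\{i_k\}$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{step} is a pass through the loop in which a constraint is added. The constants for the two variants are
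\begin{align}
K_\text{I}&:=\Gamma^{10^d},\qquad \Gamma:=(d+1)(3/\delta)^{d+1}+4d^3\delta^{-9},\qquad \delta:=(48(d+1))^{-d},\label{eq:KI}\\
K_\text{D}&:=50\,n_c(d+1)(s+1)Z,\qquad Z:=s\left(1+\lfloor\omega T_\text{c}/\pi\rfloor\right).\label{eq:KD}
\end{align}

\begin{theorem}\label{Thm:Main}
Let B1 hold. Consider Alg.~\ref{Alg:ref} either with V1 and $K:=K_\text{I}$ or, provided that B2 holds, with V2 and $K:=K_\text{D}$. For $\xi>0$ define
\[
N(\xi):=K\left\lceil(d+2)\log_2\!\left(\chi\,(1+\bar l/\xi)\right)\right\rceil .
\]
\begin{itemize}
\item[1)] If $k\geq N(\xi)$ steps have been performed, then $\bar z:=y/(1-\eta)$ satisfies
\[
\bar z\in\mathcal{A},\qquad\phi(\bar z)\leq\xi,\qquad J(\bar z)\leq J(z^k)\leq J^*.
\]
\item[2)] Let B2 or B3 hold. There are constants $C,\gamma>0$, depending only on the problem, such that for every $\epsilon>0$ and every $W^0$ the algorithm stops after at most
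\begin{equation}
N\!\left(\Big(\frac{\sigma\epsilon^2}{C\,c_\tau|C_\text{z}|^2}\Big)^{1/\gamma}\right)\label{eq:main}
\end{equation}
steps, which is $O(\log(1/\epsilon))$ as $\epsilon\to0$. For $\epsilon=0$ the algorithm either stops at $z^*$ or converges linearly,
\[
\sigma|z^k-z^*|^2\leq J^*-J(z^k)=O\big(2^{-\gamma k/(K(d+2))}\big).
\]
Under B3 one may take $\gamma=1$ and $C=J(z^\circ)/\beta$.
\end{itemize}
With V2, every set $W^k$ has at most $\max\{d,|W^0|\}+K_\text{D}$ elements.
\end{theorem}

\begin{proof}
We have $z^k=z(S^k)$, and both $z^{k+1}$ and $z^*$ satisfy the constraints in $S^k$. Also $z^{k+1}\neq z^k$, since $z^k$ violates $i_k$. Thus \eqref{eq:proj} shows that the cost increases strictly and that
\begin{equation}
\sigma|z^k-z^*|^2\leq J^*-J(z^k).\label{eq:dist}
\end{equation}
By Lemmas~\ref{Lem:Delayed} and \ref{Lem:Immediate}, any $K$ consecutive steps contain an update. This gives the bound on $|W^k|$, and it shows that $k$ steps contain at least $\lfloor k/K\rfloor$ updates. For $k\geq K$, Lemma~\ref{Lem:Volume} then states that $\bar z$ is a convex combination of $z^0,\dots,z^{k-1}$ and that
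\begin{equation}
\eta\leq\chi\,2^{-\lfloor k/K\rfloor/(d+2)}.\label{eq:eta}
\end{equation}
In particular, $\bar z\in\mathcal{A}$ and $J(\bar z)\leq J(z^k)$. From $0<p_i(y)=\eta\,p_i(0)+(1-\eta)p_i(\bar z)$ and $p_i(0)\leq\bar l$ we obtain
\begin{equation}
\phi(\bar z)\leq\bar l\,\eta/(1-\eta).\label{eq:avg}
\end{equation}
For $k\geq N(\xi)$, \eqref{eq:eta} gives $1/\eta\geq1+\bar l/\xi$, which proves the first claim.

Under B2 or B3, Lemma~\ref{Lem:EB} provides constants $C$ and $\gamma$ with
\begin{equation}
J^*-J(z^k)\leq J^*-J(\bar z)\leq C\phi(\bar z)^\gamma.\label{eq:gap}
\end{equation}
The linear rate follows from \eqref{eq:dist}--\eqref{eq:gap}. Since $z^*$ is feasible, we also have, for $k\geq N(\xi)$,
\[
\phi(z^k)^2\leq c_\tau|C_\text{z}|^2|z^k-z^*|^2\leq c_\tau|C_\text{z}|^2\sigma^{-1}C\xi^\gamma .
\]
The right-hand side equals $\epsilon^2$ for the value of $\xi$ used in \eqref{eq:main}.
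\end{proof}

Under B3, the ratio $c_\tau/(\sigma\epsilon^2)$, which enters the bound of \cite{MD} linearly, enters \eqref{eq:main} only through its logarithm. Suppose in addition that B2 holds and that $M$ has real eigenvalues, as it does for Laguerre functions. Then $Z=s$, and for V2 the factor in front of the logarithm is $O(n_cd^2s^2)$.

Unlike the bounds in \cite{MD,OC}, ours depend on the dimension. The constant $K_\text{I}$ is very large, so for V1 the theorem establishes the order of convergence and does not give a practical iteration limit.

\subsection{Implementation details}\label{Sec:Impl}
For $v>0$, the inequality $\rl\geq-v$ holds if and only if $(z^k+vy)/(1+v)$ satisfies \eqref{eq:ineq}. For $u>1$, the inequality $\ru\leq u$ holds if and only if $(uy-z^k)/(u-1)$ does. The two ratios are therefore determined by the intersection of the constraint set with the line through $y$ and $z^k$. They can be approximated by bisection with the constraint check of \cite[Sec.~4.2]{MD}. Thm.~\ref{Thm:Main} counts steps and treats the ratios and the subproblem solutions as exact.

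A short list allows immediate removal with a singly exponential constant. Assume B2, and at every step take a reduction with at most $d$ elements. Keep a list of the constraints chosen in line~\ref{line:choose} after the last update. If $z^k$ violates a listed constraint, use it as $i_k$ and skip lines~\ref{line:first}--\ref{line:last}. Whenever these lines are executed, $z^k$ satisfies all listed constraints, so the proof of Lemma~\ref{Lem:Delayed} shows that the list has fewer than $K_\text{D}$ entries. Between two updates, the iterates are distinct and are of the form $z(S)$, where $S$ consists of at most $d$ out of $K_\text{D}+d$ constraints. Claims 1) and 2) of Thm.~\ref{Thm:Main} therefore hold with $K=(K_\text{D}+d+1)^d$.

This argument and the one for V2 remain valid if all rows and both bounds are imposed at every stored instant, with instants counted in place of scalar constraints. Our proof for V1 without the list needs a single scalar constraint to be added per step.

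\section{Updates of the reference trajectory}\label{Sec:Updates}
Progress is measured by the volume of an order interval. Up to translation, this is a Macbeath region \cite{Macbeath} of the cone of non-negative slack functions. Volume arguments of this type are familiar from the ellipsoid method and from rescaling algorithms for conic feasibility \cite{DVZ}.

\begin{lemma}\label{Lem:Volume}
Throughout Alg.~\ref{Alg:ref} we have $\inf_ip_i(y)>0$, so that every step is well defined. After $j\geq1$ updates, $y/(1-\eta)$ is a convex combination of the iterates used in these updates, and $\eta\leq\chi\,2^{-j/(d+2)}$.
\end{lemma}

\begin{proof}
Initially $\inf_ip_i(0)>0$. Consider a step that starts with $\inf_ip_i(y)>0$. The function $r:=p(z^k)/p(y)$ is bounded, and $\rl<0$. The two slacks belonging to the same row and time have a sum that does not depend on $z$, which implies $\ru\geq1$. An update thus replaces $y$ by a proper convex combination of $y$ and $z^k$, and $\eta$ is the resulting weight of zero.

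Define $q:=p(y)/\eta$ and $\vartheta:=1/(2(d+1))$. An update replaces $q$ by
\[
q^+=q\,(1+3r/\ru)=(1-\vartheta)q+h,\qquad h:=q\,(\vartheta+3r/\ru).
\]
The update test states that $3|\rl|/\ru\leq\vartheta$. Hence $h\geq0$, and the slack of the new reference is again bounded away from zero. Moreover, $\sup h/q=\vartheta+3$.

Let $E$ be the space of functions on $\mathcal{I}$ spanned by $p(0)$ and all $p(z)$, $z\in\mathcal{A}$. Its dimension $n$ is at most $d+2$, and it contains $q$, $q^+$, and $h$. Fix a Lebesgue measure on $E$, and let
\[
\mathcal{B}(q):=\{f\in E\;|\;-q\leq f\leq q\}
\]
be the unit ball of the norm $\sup|f|/q$. Since $h\geq0$,
\[
\mathcal{B}(q^+)\supset(1-\vartheta)\mathcal{B}(q)+\{\lambda h\;|\;|\lambda|\leq1\}.
\]
In this norm, each chord of $(1-\vartheta)\mathcal{B}(q)$ parallel to $h$ has length at most $2(1-\vartheta)$. Adding the segment extends it by $2(\vartheta+3)$, hence by a factor of at least $4/(1-\vartheta)$. Fubini's theorem and Bernoulli's inequality give
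\[
\vol\mathcal{B}(q^+)\geq4(1-\vartheta)^{n-1}\vol\mathcal{B}(q)\geq2\vol\mathcal{B}(q).
\]
Since $y$ satisfies both bounds of every row, we have $p(y)\leq\chi\,p(0)$. Therefore $\mathcal{B}(q)\subset(\chi/\eta)\mathcal{B}(p(0))$. The initial value of $q$ is $p(0)$, so after $j$ updates $2^j\leq(\chi/\eta)^n\leq(\chi/\eta)^{d+2}$.
\end{proof}

\section{Number of steps between two updates}\label{Sec:Between}
In this section we consider consecutive steps without an update, so that $y$ is fixed. We define
\[
r_i(z):=\frac{p_i(z)}{p_i(y)},\qquad a_k:=\sup_{i\in\mathcal{I}}|r_i(z^k)|,\qquad c:=\frac{1}{12(d+1)} .
\]
The functions $r_i$ are affine. If the update test fails, then $a_k\leq6(d+1)|\rl|$, and consequently
\begin{equation}
r_{i_k}(z^k)\leq-c\,a_k<0.\label{eq:balanced}
\end{equation}
We show that \eqref{eq:balanced} cannot hold for many steps in a row, beginning with the simpler variant.

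\subsection{The case of delayed removal}
\begin{lemma}\label{Lem:Delayed}
Under B2, any $K_\text{D}$ consecutive steps of variant V2 contain an update.
\end{lemma}

\begin{proof}
Consider consecutive steps without an update. Fix a row and one of its two bounds, and restrict attention to the steps that add a constraint of this kind. Let $t_k$ be the time added in step $k$. Since $z^k\in\mathcal{Z}$, we have $t_k\in[0,T_\text{c}]$.

Let $F$ be the span of $1,\tau_1,\dots,\tau_s$ on $[0,T_\text{c}]$. The slack of $y$ for the chosen bound is a positive function $q\in F$, and we equip $F$ with the norm $\max|f|/q$. Auerbach's lemma \cite[Prop.~1.c.3]{LT} states that a finite-dimensional normed space has a basis of unit vectors in which all points of the unit ball have coordinates in $[-1,1]$. Let $f_1,\dots,f_n$, $n\leq s+1$, be such a basis, and set $\varphi_j:=f_j/q$.

The slack of $z^k$ for the chosen bound, divided by $a_k$, lies in the unit ball of $F$. It is at most $-c\,q(t_k)$ at $t_k$, by \eqref{eq:balanced}. It is non-negative at every earlier time $t_h$, because $z^k$ satisfies the constraints added earlier in these steps. Hence
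\begin{equation}
\sum_{j=1}^n|\varphi_j(t_h)-\varphi_j(t_k)|\geq c,\qquad h\neq k.\label{eq:sep}
\end{equation}
Sort the times as $t'_1<\dots<t'_m$. If a value $v$ lies strictly between $\varphi_j(t'_g)$ and $\varphi_j(t'_{g+1})$, then $f_j-vq$ is a nonzero element of $F$ with a zero in $(t'_g,t'_{g+1})$. By Lemma~\ref{Lem:Zeros}, this happens for at most $Z$ indices $g$. Integrating over $v\in[-1,1]$ yields
\[
\sum_{g=1}^{m-1}|\varphi_j(t'_{g+1})-\varphi_j(t'_g)|\leq2Z .
\]
Together with \eqref{eq:sep}, this gives $(m-1)c\leq2(s+1)Z$. Summing over the $2n_c$ bounds, the number of steps is at most $2n_c(1+24(d+1)(s+1)Z)<K_\text{D}$.
\end{proof}

\subsection{The case of immediate removal}
Under V1 a removed constraint may be violated again, so \eqref{eq:sep} is not available. We use the multipliers of the subproblems instead. The argument does not involve B2 or B3.

\begin{lemma}\label{Lem:Immediate}
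Any $K_\text{I}$ consecutive steps of variant V1 contain an update.
\end{lemma}

\begin{proof}
Let $\mathcal{L}\subset\mathcal{A}$ be an affine subspace. A \emph{run} in $\mathcal{L}$ consists of points $z^0,\dots,z^n\in\mathcal{L}$, finite sets $S^0,\dots,S^n\subset\mathcal{I}$, and indices $i_0,\dots,i_{n-1}$ with the following properties.
\begin{itemize}
\item[C1)] The point $z^k$ minimizes $J$ on $\mathcal{L}$ subject to the constraints in $S^k$, all of which are active at $z^k$.
\item[C2)] For $k<n$, we have $S^{k+1}\subset S^k\cup\{i_k\}$, and $z^{k+1}$ satisfies the constraints in $S^k\cup\{i_k\}$.
\item[C3)] For $k<n$, inequality \eqref{eq:balanced} holds.
\end{itemize}
The iterates of consecutive steps of V1 without an update form a run in $\mathcal{A}$. If consecutive points of a run lie in a smaller affine subspace, they form a run in that subspace.

Define $R_0:=1$ and $R_\nu:=\Gamma R_{\nu-1}^{10}$. We claim that a run in a subspace of dimension $\nu\leq d$ has at most $R_\nu$ points. This proves the lemma, since $R_d=\Gamma^{(10^d-1)/9}<K_\text{I}$. Consecutive points of a run are distinct, which settles $\nu=0$. Now let $\dim\mathcal{L}=\nu\geq1$, assume the claim for $\nu-1$, and write $R:=R_{\nu-1}$.

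The induction step has four parts. First, we show that the multipliers at each point cut off one of the preceding points by a fixed relative margin. Second, we extract a chain of such points. Third, we find chords of this chain that are long compared with the increase in cost. Finally, we show that well separated chords are almost orthogonal, which limits their number.

\medskip
Step 1): By C1 there are multipliers $\mu^l_i\geq0$, $i\in S^l$, such that
\[
2\langle z^l,z-z^l\rangle=\sum_{i\in S^l}\mu^l_i\,r_i(z),\qquad\forall z\in\mathcal{L}.
\]
No constraint qualification is needed, since there are finitely many affine constraints. We set $\mu^l_i=0$ whenever $r_i$ vanishes on all of $\mathcal{L}$. Define $m_l:=\sum_i\mu_i^l$, $J_l:=J(z^l)$, and
\begin{equation}
G_{k,l}:=-\sum_i\mu^l_i\,r_i(z^k)=2\langle z^l,z^l-z^k\rangle=J_l-J_k+|z^l-z^k|_H^2.\label{eq:G}
\end{equation}
For all $k$ and $l$ it follows that
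\begin{equation}
J_l-J_k\leq G_{k,l},\qquad|G_{k,l}|\leq a_km_l.\label{eq:Gbound}
\end{equation}
As in \eqref{eq:proj}, Properties C1 and C2 imply
\begin{equation}
0<|z^{k+1}-z^k|_H^2\leq J_{k+1}-J_k.\label{eq:incr}
\end{equation}
In particular, \eqref{eq:Gbound} shows that $m_l>0$ for $l\geq1$.

Let $l\geq R$ and $\mu^l_i>0$. The set $\{z\in\mathcal{L}\;|\;r_i(z)=0\}$ has dimension $\nu-1$. By the induction hypothesis it cannot contain the $R+1$ points $z^{l-R},\dots,z^l$. Hence there is a largest $k\in\{l-R,\dots,l-1\}$ with $i\notin S^k$. Then $i=i_k$, and this constraint is active at $z^{k+1},\dots,z^l$.

The support of $\mu^l$ is therefore of the form $\{i_{k_1},\dots,i_{k_b}\}$, with $l-R\leq k_1<\dots<k_b<l$ and
\[
r_{i_{k_g}}(z^{k_h})=0\quad(g<h),\qquad r_{i_{k_h}}(z^{k_h})\leq-c\,a_{k_h},\qquad r_{i_{k_g}}(z^l)=0 .
\]
This triangular pattern shows that the vectors $z^{k_h}-z^l$ are linearly independent, so $b\leq d$. Let $U_h:=\sum_{g\geq h}\mu^l_{i_{k_g}}$, so that $U_1=m_l$ and $U_{b+1}=0$. The same pattern gives
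\[
G_{k_h,l}\geq a_{k_h}\big(c\,(U_h-U_{h+1})-U_{h+1}\big).
\]
Choose the first $h$ with $U_{h+1}\leq(c/4)U_h$. Then $U_h\geq(c/4)^{h-1}m_l$, and the bracket is at least $c\,U_h/2\geq2(c/4)^dm_l=2\delta m_l$. Moreover, for $0<l-k\leq R$, \eqref{eq:incr} and the Cauchy-Schwarz inequality give $|z^l-z^k|_H^2\leq R(J_l-J_k)$, and hence $G_{k,l}\leq2R(J_l-J_k)$.

We conclude that for every $l\geq R$ there is a $k\in\{l-R,\dots,l-1\}$ with
\begin{equation}
G_{k,l}\geq2\delta\,a_km_l,\qquad J_l-J_k\geq\kappa\,a_km_l,\qquad\text{where }\kappa:=\delta/R<1.\label{eq:link}
\end{equation}

\medskip
Step 2): Starting from $l=n$, we apply \eqref{eq:link} repeatedly until an index below $R$ is reached. This selects points $x_0,\dots,x_L$ of the run, listed in their original order, with
\begin{equation}
n+1\leq(L+1)R.\label{eq:length}
\end{equation}
From now on, the indices of $a$, $m$, $\mu$, $J$, and $G$ refer to this chain. Relations \eqref{eq:G} and \eqref{eq:Gbound} remain valid, with $x$ in place of $z$. Writing $\Delta_j:=J_{j+1}-J_j$, we have
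\begin{equation}
G_{j,j+1}\geq2\delta\,a_jm_{j+1}>0,\qquad\Delta_j\geq\kappa\,a_jm_{j+1},\qquad0\leq j<L.\label{eq:chain}
\end{equation}
Combining \eqref{eq:chain} with \eqref{eq:Gbound} yields
\begin{align*}
\kappa\,a_jm_{j+1}&\leq J_{j+1}-J_h\leq a_hm_{j+1},&&0\leq h\leq j<L,\\
\kappa\,a_{h-1}m_h&\leq J_j-J_{h-1}\leq a_{h-1}m_j,&&1\leq h\leq j\leq L.
\end{align*}
In these respective ranges we therefore have
\begin{equation}
a_j\leq a_h/\kappa,\qquad m_h\leq m_j/\kappa.\label{eq:mono}
\end{equation}

\medskip
Step 3): We call a pair $(l,j)$ with $1\leq l<j<L$ a \emph{long chord} if
\begin{equation}
|x_j-x_l|_H^2>J_j-J_l.\label{eq:chord}
\end{equation}
We claim that every block of $P:=(3/\delta)^{d+1}$ consecutive indices in $\{0,\dots,L-1\}$ contains a long chord.

The functions $u_j:=r(x_j)/a_j$ on $\mathcal{I}$ have supremum norm one and lie in a space of dimension at most $d+1$. By comparing volumes, the unit ball of such a space contains at most $(1+2/\delta)^{d+1}<P$ points with mutual distances at least $\delta$. The block thus contains indices $h<j$ with $\sup|u_h-u_j|<\delta$. Set $l:=h+1$. The quotient $G_{j,l}/(a_jm_l)$ is the average of $-u_j$ with weights $\mu^l_i/m_l$. By \eqref{eq:chain},
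\[
\frac{G_{j,l}}{a_jm_l}\geq\frac{G_{h,l}}{a_hm_l}-\delta\geq\delta>0 .
\]
Since $G_{l,l}=0$, it follows that $l<j$. By \eqref{eq:G}, the inequality $G_{j,l}>0$ is exactly \eqref{eq:chord}.

\medskip
Step 4): Let $(l,j)$ and $(l',j')$ be long chords with $j<l'$, and set $w:=x_j-x_l$ and $w':=x_{j'}-x_{l'}$. From \eqref{eq:G},
\[
2\langle w,w'\rangle=G_{l',j}-G_{j',j}-G_{l',l}+G_{j',l}.
\]
Hence \eqref{eq:Gbound} and \eqref{eq:mono} give
\begin{equation}
|\langle w,w'\rangle|\leq\tfrac12(a_{l'}+a_{j'})(m_l+m_j)\leq2\kappa^{-2}a_{l'}m_j.\label{eq:inner}
\end{equation}
For $j\leq h<l'$, \eqref{eq:mono} and \eqref{eq:chain} imply $a_{l'}m_j\leq\kappa^{-2}a_hm_{h+1}\leq\kappa^{-3}\Delta_h$. Summing over $h$ and using \eqref{eq:Gbound}, we get
\[
(l'-j)\,a_{l'}m_j\leq\kappa^{-3}(J_{l'+1}-J_{j-1})\leq\kappa^{-3}a_{j-1}m_{l'+1}.
\]
We multiply by $a_{l'}m_j$ and regroup the factors. By \eqref{eq:chain} and \eqref{eq:chord},
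\[
(l'-j)(a_{l'}m_j)^2\leq\kappa^{-3}(a_{j-1}m_j)(a_{l'}m_{l'+1})\leq\kappa^{-5}\Delta_{j-1}\Delta_{l'}\leq\kappa^{-5}|w|_H^2|w'|_H^2 .
\]
Together with \eqref{eq:inner}, this results in
\begin{equation}
\langle w,w'\rangle^2\leq\frac{4\kappa^{-9}}{l'-j}\,|w|_H^2|w'|_H^2.\label{eq:angle}
\end{equation}

Let $Q:=4d^2\kappa^{-9}$, which like $P$ is an integer, and suppose that $L\geq(d+1)P+dQ$. Then $\{0,\dots,L-1\}$ contains $d+1$ blocks of length $P$ with $Q$ unused indices between neighboring blocks. Choose a long chord in each block, and normalize the corresponding vectors in $|\cdot|_H$. By \eqref{eq:angle}, the off-diagonal entries of their Gram matrix have modulus less than $1/d$. This matrix is strictly diagonally dominant, so the $d+1$ vectors are linearly independent. This contradicts $\dim\mathcal{L}\leq d$.

It follows that $L+1\leq(d+1)P+dQ\leq\Gamma R^9$. By \eqref{eq:length}, the run has at most $\Gamma R^{10}=R_\nu$ points, which completes the induction.
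\end{proof}

\section{Additional properties}\label{Sec:Add}
The two remaining lemmas follow from classical arguments.

\subsection{Error bound for the cost}
\begin{lemma}\label{Lem:EB}
Under B2 or B3 there are $C,\gamma>0$ such that $J^*-J(z)\leq C\phi(z)^\gamma$ for all $z\in\mathcal{A}$. Under B3 this holds with $\gamma=1$ and $C=J(z^\circ)/\beta$.
\end{lemma}

\begin{proof}
Under B3 the point $(\beta z+\phi(z)z^\circ)/(\beta+\phi(z))$ is feasible. Convexity gives $(\beta+\phi(z))J^*\leq\beta J(z)+\phi(z)J(z^\circ)$, and the claim follows since $J^*\geq0$.

Under B2 we use the \L{}ojasiewicz inequality \cite[Thm.~6.4]{BM}. It states that if $f$ and $g$ are continuous subanalytic functions on a compact set, and $g$ vanishes wherever $f$ does, then $|g|\leq C|f|^\gamma$ for some $C,\gamma>0$. The claim is trivial outside the compact semialgebraic set $\mathcal{Z}$. On $\mathcal{Z}$, the function $\phi$ is the maximum, over $t\in[0,T_\text{c}]$, of finitely many functions that are analytic in $(t,z)$. It is therefore continuous and subanalytic. Its only zero in $\mathcal{Z}$ is $z^*$, so the inequality applies with $f=\phi$ and $g=J^*-J$.
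\end{proof}

\subsection{Number of zeros}
\begin{lemma}\label{Lem:Zeros}
Under B2, a nonzero function in the span of $1,\tau_1,\dots,\tau_s$ has at most $Z$ zeros in $[0,T_\text{c}]$, with $Z$ as in \eqref{eq:KD}.
\end{lemma}

\begin{proof}
We use the factorization argument from the theory of disconjugacy \cite{Coppel}. Let $D$ denote differentiation. By the Cayley-Hamilton theorem, such a function $f$ is annihilated by the operator $D\det(DI_s-M)$, which has order $s+1$. This operator is a product of real first-order factors and of factors $(D-\alpha)^2+\lambda^2$ with $0<\lambda\leq\omega$.

Divide $[0,T_\text{c}]$ into $1+\lfloor\omega T_\text{c}/\pi\rfloor$ closed intervals of equal length, and consider one of them, with midpoint $t_0$. On it, each quadratic factor has the positive solution $e^{\alpha t}\cos(\lambda(t-t_0))$ and thus splits into two real first-order factors. The whole operator takes the form $(D-g_{s+1})\cdots(D-g_1)$ with smooth real functions $g_j$.

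Suppose that $f$ has $s+1$ zeros in this interval. Set $f_0:=f$ and $f_j:=(D-g_j)f_{j-1}$. Rolle's theorem, applied to $f_{j-1}\exp(-\int g_j)$, shows that $f_j$ has at least $s+1-j$ zeros. A solution of a homogeneous first-order linear equation that has a zero vanishes identically. Since $f_{s+1}=0$, the functions $f_s,\dots,f_0$ vanish in turn on the interval. By analyticity $f=0$, which is a contradiction. Each interval therefore contains at most $s$ zeros.
\end{proof}

\end{document}
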